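# Minimax Variance Estimation beyond Isolated Change Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a piecewise constant mean has no segment of length one, the noise variance can be estimated at rate $n^{-1/2}$ without locating any change point. We determine what happens when this assumption fails. If every $L$ consecutive positions contain at most $s$ change points, and $L\ge 3s-1$, then the minimax rate over all estimators is exactly $n^{-1/(2s)}$. For piecewise constant images with smooth boundaries and a sufficiently large fixed minimal feature size, the minimax rate is exactly $n^{-1/4}$ in every dimension $d\ge2$. Both results hold for Gaussian noise with arbitrary jumps. For sequences and planar images they also hold for an unknown noise distribution, under moment conditions on the noise and the jumps.

## 1. Introduction

This paper studies how the arrangement of change points limits the accuracy with which the noise variance can be estimated. The number of changes may be proportional to the sample size $n$, and the changes may be too weak to detect. We find the minimax rate, over all estimators, for sequences whose change points may cluster and for piecewise constant images.

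Segmentation procedures need the noise level in order to set their thresholds, so it has to be estimated before the changes are found. The usual difference-based estimators treat the changes as contamination, and they are inconsistent when changes are frequent. Hao, Niu and Xiao [9], building on Müller and Stadtmüller [14], showed that this bias can be removed exactly if every segment contains at least two observations. They characterized the equivariant unbiased quadratic estimators and developed a minimax theory within that family.

Their work leaves two basic questions. The first concerns segments of length one, which arise from isolated outliers, from very short events, and from transitions that take two sampling steps. The second concerns images, where a row of pixels that grazes a curved boundary can meet a region in a single pixel, however large the region is. Can the variance still be estimated accurately in these settings?

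Our main results are as follows.

First, suppose that any $L$ consecutive positions contain at most $s$ change points. The model of [9] is the case $s=1$. For every $s$ and every fixed $L\ge 3s-1$, the minimax rate is $n^{-1/(2s)}$ (Theorem 2.2). Thus the parametric rate is lost as soon as two changes may be adjacent, however large $L$ is, but a polynomial rate survives.

Second, this rate is attained by an explicit equivariant estimator that needs neither a segmentation nor knowledge of the noise distribution (Theorem 2.1). For $s=1$ it is the estimator of [9].

Third, for images whose regions are unions of balls of a large fixed radius, the minimax rate is $n^{-1/4}$ in every dimension $d\ge 2$ (Theorem 2.3). For $d=1$ the same class is that of [9], with rate $n^{-1/2}$. No quadratic estimator is uniformly consistent when $s\geq 2$ or $d\ge2$.

The main difficulty is the lower bound for sequences. Moment matching is a standard tool for such bounds [1, 10, 20], but it is normally applied to independent coordinates or blocks. Here all overlapping windows are constrained at once. We use the Padé approximants of $e^t$ to build two finitely dependent priors that obey every constraint and whose joint moments below degree $2s$ differ exactly by the addition of white noise.

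## 2. Variance estimation

### 2.1. Existing results

With $J$ bounded jumps, estimators of the type introduced by Rice [16] have error of order $n^{-1/2}+J/n$; see for example [8]. Quantiles of absolute differences keep their usual limit distribution when $J=o(\sqrt n)$ [6]. The exact bias corrections in [9, 14], and their extension to dependent noise [12], require a minimal segment length of at least two. Results for grids and graphs assume a smooth mean [4] or a total variation that is small relative to $n$ [15].

The closest minimax result over all estimators is due to Comminges, Collier, Ndaoud and Tsybakov [5]. For a $J$-sparse mean in Gaussian noise, the rate for the variance is
$$\max\Big\{n^{-1/2},\ \frac{J}{n(1+\log_+(J^2/n))}\Big\}.$$
Applied to disjoint differences, their estimator gives the rate $1/\log n$ on our classes when changes are rare enough. Their lower bound shows that nothing better follows from a bound $J\asymp n$ on the number of changes alone.

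The exponent $1/(2k)$ also appears for the common variance of a Gaussian mixture with $k$ components [21]. There all the means take $k$ values in total. In our model every segment has its own level.

### 2.2. Model descriptions

As in [9], the index set is periodic. Let $n=N^d$, and suppose that we observe
$$X_u=\theta_u+\varepsilon_u,\qquad u\in\mathbb Z_N^d .$$
A *neighboring pair* is a pair $(u,u+e_j)$, where $e_j$ is a coordinate vector.

For $d=1$, the index $i$ is a *change point* if $\theta_i\ne\theta_{i+1}$. Define
$$\Theta_L^{(s)}=\{\theta\in\mathbb R^n:\ \text{any $L$ consecutive indices contain at most $s$ change points}\}.$$
Then $\Theta_L^{(1)}$ is the class $\Theta_L$ of [9], in which all segments have length at least $L$. The same relaxation of a separation condition is called Rayleigh regularity in super-resolution [7, 13].

For general $d$, extend $\theta$ periodically to $\mathbb Z^d$. Let $\mathcal B_L^d$ be the set of $\theta$ such that every lattice point lies in a closed Euclidean ball of radius $L$ on whose lattice points $\theta$ is constant. The centers of the balls are arbitrary points of $\mathbb R^d$. This is a lattice form of the rolling ball condition for smooth boundaries [19]. For integer $L$, we have $\mathcal B_L^1=\Theta_{2L}$.

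We work under either of two conditions. The constants $\kappa\ge3$ and $w>0$ are fixed.

**Condition 1 (with exponent $q$).** The errors are i.i.d. with mean zero, variance $\sigma^2>0$ and $\mathrm E\varepsilon_u^4\le\kappa\sigma^4$. The average of $|\theta_u-\theta_v|^q$ over neighboring pairs is at most $w\sigma^q$.

**Condition 2.** The errors are i.i.d. $N(0,\sigma^2)$ with $\sigma^2>0$. The jump sizes are unrestricted.

The minimax risk of a class $\Theta$ is
$$R_n(\Theta)=\inf_{\hat\sigma^2}\ \sup\ \mathrm E\big(\hat\sigma^2/\sigma^2-1\big)^2 .$$
The infimum is over all estimators. The supremum is over all $\theta\in\Theta$, all $\sigma>0$ and all error distributions allowed by the condition in force. The rates in Section 1 refer to $R_n^{1/2}$. Positive constants $c$ and $C$ may depend on $s,L,d,\kappa,w$, but not on $n$.

### 2.3. An equivariant estimator for clustered changes

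Let $d=1$, $L\ge 3s-1$ and $n\ge\max(L,3s)$. Take $h(x)=x^2/2$ or $h(x)=1-\cos x$, and put $\alpha=\mathrm Eh(\varepsilon_1-\varepsilon_2)$. For the first choice, $\alpha=\sigma^2$. Define
$$\zeta_i=h(X_i-X_{i+1}),\qquad \xi_i=\zeta_i+\zeta_{i+1}-h(X_i-X_{i+2}).$$
It takes one change point to bias $\zeta_i$, and two to bias $\xi_i$. We do not know which terms are biased, but a product of independent terms has mean zero as soon as one factor does. Products are used in the same way for possibly invalid instruments in [18].

Let $b=\lfloor s/2\rfloor$ and $\mathcal J=\{0,3,\dots,3(s-1)\}$. For $b<k\le s$, define
$$U_k(v)=\operatorname{ave}\prod_{l=1}^k(\xi_{i+j_l}-v),\qquad U_k'(v)=\operatorname{ave}\,(\zeta_{i+j_1}-v)\prod_{l=2}^k(\xi_{i+j_l}-v).$$
The averages are over $i\in\mathbb Z_n$ and over all $k$-tuples of distinct elements of $\mathcal J$.

**Proposition 2.1.** *Let the errors be i.i.d. with $\alpha<\infty$, and let $\theta\in\Theta_L^{(s)}$. Then $\mathrm E\zeta_i\ge\alpha$, and every summand of $U_k(\alpha)$ has mean zero. If $s$ is even, so does every summand of $U_k'(\alpha)$.*

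Write $\bar\zeta=n^{-1}\sum_i\zeta_i$. With maxima taken over $b<k\le s$, set
$$Q(v)=\begin{cases}\max_k|U_k(v)|^{1/k},& s\text{ odd},\\[2pt] \max_k\max\big\{|U_k(v)|^{1/k},\ |U_k'(v)|^{1/k},\ (v-\bar\zeta)_+\big\},& s\text{ even}.\end{cases}$$
Our estimator $\hat\alpha$ is the smallest minimizer of $Q$. It is unchanged by cyclic shifts of the data. For $s=1$ and $h(x)=x^2/2$, it is the average of the $\xi_i$, which is the estimator $2Y_1-Y_2$ of [9].

Each equation $U_k(v)=0$ may have spurious roots. The next result shows that the equations together cannot be nearly solved at two distant points.

**Proposition 2.2.** *For any data and any real $u,v$,*
$$|u-v|\le 5\max\{Q(u),Q(v)\}.$$

In particular $|\hat\alpha-\alpha|\le5Q(\alpha)$, which gives a finite-sample risk bound.

**Theorem 2.1.** *Let $\theta\in\Theta_L^{(s)}$ with $L\ge3s-1$. There is a constant $C_s$, depending only on $s$, such that the following hold.*

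*(i) If $h(x)=x^2/2$ and Condition 1 holds with $q=4b+2$, then*
$$\mathrm E(\hat\alpha/\sigma^2-1)^2\le C_s\,\kappa(1+w)\,n^{-1/s}.$$

*(ii) If $h(x)=1-\cos x$, then $\mathrm E(\hat\alpha-\alpha)^2\le C_s n^{-1/s}$ for any i.i.d. errors and any jump sizes.*

For $s=1$ we have $q=2$, which is the constraint on the jumps used in [9].

### 2.4. Minimax risk for sequences

**Theorem 2.2.** *Let $s\ge1$ and $L\ge3s-1$. Assume Condition 1 with $q=4\lfloor s/2\rfloor+2$, or Condition 2. For all large $n$,*
$$c\,n^{-1/s}\le R_n\big(\Theta_L^{(s)}\big)\le C\,n^{-1/s}.$$
*The lower bound holds for every $L$.*

The lower bound uses the following notion. A random array is *$B$-dependent* if its restrictions to any two sets at distance greater than $B$ are independent. A class $\Theta$ *has matched priors of order $k$* if there are constants $B,\eta>0$ such that, for all large $n$, there are random arrays $\vartheta^0,\vartheta^1\in\Theta$ with these properties:

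- both are $B$-dependent, with entries bounded by $B$;
- $\vartheta^0+\sqrt\eta\,Z$ and $\vartheta^1$ have the same joint moments of every degree below $2k$, where $Z$ is an independent standard Gaussian array.

**Proposition 2.3.** *Suppose that $\Theta$ is closed under scalar multiplication and has matched priors of order $k$. Under either condition, $R_n(\Theta)\ge cn^{-1/k}$ for large $n$. Moreover, every estimator that is a polynomial in the data of degree below $2k$ has maximal risk at least $c$.*

We show that $\Theta_L^{(s)}$ has matched priors of order $s$. For $s=2$ this is easy, since well separated spikes with random signs have the covariance of white noise. For larger $s$ we also use the fact that two adjacent jumps in the same direction bias $\xi_i$ downward, and so act like a spike of negative variance.

Formally, adding white noise multiplies a moment generating function by $e^Y$, where $Y$ is a quadratic form. A prior that uses $r$ pairs of jumps in a window can produce a polynomial of degree $r$ in $Y$. Two priors must therefore satisfy $F_0e^Y\approx F_1$ with polynomials $F_0,F_1$ of degree $r$, which is a Padé approximation problem. Appendix B solves it in all windows simultaneously and realizes the solution by probability distributions.

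For shorter windows we do not know the exact exponent, but we can say exactly when a polynomial rate is possible.

**Proposition 2.4.** *Assume Condition 2. If $L>s$, then $R_n(\Theta_L^{(s)})\le Cn^{-1/(s+1)}$ for large $n$. If $L\le s$, then $R_n(\Theta_L^{(s)})\ge c$.*

### 2.5. Minimax risk for images

**Theorem 2.3.** *For each $d\ge2$ there is an $L_0(d)$ such that, for every $L\ge L_0(d)$ and all large $n$,*
$$c\,n^{-1/2}\le R_n\big(\mathcal B_L^d\big)\le C\,n^{-1/2}$$
*under Condition 2. For $d=2$ the same holds under Condition 1 with $q=6$.*

In the plane, under Condition 1, the optimal rate is attained in closed form. Let
$$\xi_u^{(j)}=(X_u-X_{u-e_j})(X_u-X_{u+e_j}),$$
and define
$$a_1=\frac1{2n}\sum_u\big(\xi^{(1)}_u+\xi_u^{(2)}\big),\qquad a_2=\frac1n\sum_u\xi_u^{(1)}\xi^{(2)}_{u+2e_2},\qquad \hat\sigma^2=a_1-\sqrt{(a_1^2-a_2)_+}.\tag{2.1}$$
This works because a smooth boundary cannot be nearly horizontal and nearly vertical at the same place. At most one factor in each summand of $a_2$ is therefore biased.

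The lower bounds in Theorems 2.2 and 2.3 both come from Proposition 2.3, so its second assertion applies as well.

**Corollary 2.1.** *No polynomial estimator of degree below $2s$ is uniformly consistent on $\Theta_L^{(s)}$. For $d\ge2$, no quadratic estimator is uniformly consistent on $\mathcal B^d_L$.*

## 3. Discussion

The exponent of the minimax rate is set by the number of changes that can occur together. Lowering the density of changes by any fixed factor leaves it unchanged. Among the classes considered here, the parametric rate holds precisely for those studied in [9].

Several questions remain. We have kept $s$ and $L$ fixed and have not tracked how the constants depend on them. For $s<L<3s-1$, we only place the Gaussian minimax risk between $n^{-1/s}$ and $n^{-1/(s+1)}$. For an unknown noise distribution, our variance bounds need a moment condition on the jumps and do not cover $d\ge3$. Images with corners and junctions fall outside $\mathcal B_L^d$ and may have other exponents.

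## Appendix A: Proof of Theorem 2.1

**Proof of Proposition 2.1.** For the two choices of $h$, the mean $\mathrm Eh(\Delta+\varepsilon_1-\varepsilon_2)$ equals $\alpha+\Delta^2/2$ and $\alpha+(1-\alpha)(1-\cos\Delta)$, respectively. In the second case $1-\alpha$ is the squared modulus of a characteristic function, so it is nonnegative. Hence $\mathrm E\zeta_i\ge\alpha$, with equality unless $i$ is a change point.

If $\theta_i=\theta_{i+1}$, then $\zeta_{i+1}$ and $h(X_i-X_{i+2})$ have the same mean, so $\mathrm E\xi_i=\alpha$. The case $\theta_{i+1}=\theta_{i+2}$ is symmetric.

The factors in a summand involve disjoint triples of observations, so they are independent. For all factors to have nonzero mean, the $3s-1$ indices $i,\dots,i+3s-2$ must contain at least $2k$ change points in the case of $U_k$, and at least $2k-1$ in the case of $U_k'$. Since $k\geq b+1$, we have $2k>s$, and also $2k-1>s$ when $s$ is even. ∎

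**Proof of Proposition 2.2.** Let $\delta=v-u>0$ and $x=\max\{Q(u),Q(v)\}/\delta$. Suppose that $x\le1/5$. For $i\in\mathbb Z_n$ and an ordering $(j_1,\dots,j_s)$ of $\mathcal J$, put
$$\lambda_l=(\xi_{i+j_l}-u)/\delta,\qquad \lambda'=(\zeta_{i+j_s}-u)/\delta .$$
Let $\langle\cdot\rangle$ denote the average over $i$ and all orderings.

By the definition of $Q(u)$, a product of $k>b$ distinct $\lambda_l$ has average at most $x^k$ in absolute value. For even $s$, this remains true when $\lambda_s$ is replaced by $\lambda'$. By the definition of $Q(v)$, the same bounds hold for the variables $1-\lambda_l$ and $1-\lambda'$.

For odd $m=2a-1$, consider the majority polynomial
$$M_m(\lambda)=\sum_{A\subset\{1,\dots,m\},\ |A|\ge a}\ \prod_{l\in A}\lambda_l\prod_{l\notin A}(1-\lambda_l).$$
It satisfies $M_m(\lambda)+M_m(1-\lambda)=1$, and all its monomials have degree at least $a$. If each coefficient is replaced by its absolute value and each variable by $x$, the result is at most
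$$2^{m-1}x^a(1+x)^{a-1}=x\{4x(1+x)\}^{a-1}\le x .$$
For odd $s$ we obtain $1=\langle M_s(\lambda)\rangle+\langle M_s(1-\lambda)\rangle\le2x$, a contradiction.

Now let $s=2b$. The identity
$$\lambda'-\lambda_s=(\lambda'-\lambda_s)M_{s-1}(\lambda)+\{(1-\lambda_s)-(1-\lambda')\}M_{s-1}(1-\lambda)$$
gives $|\langle\lambda'\rangle-\langle\lambda_s\rangle|\le4x^2$. Next, let
$$M^*(\lambda)=\sum_{A\subset\{1,\dots,s\}}\Big(\frac{|A|}{s}-\frac12\Big)_+\prod_{l\in A}\lambda_l\prod_{l\notin A}(1-\lambda_l).$$
Then $M^*(\lambda)-M^*(1-\lambda)=s^{-1}\sum_l\lambda_l-1/2$, because both sides are multilinear and agree on $\{0,1\}^s$. Each of the two terms on the left has average at most $2^{s-2}x^{b+1}(1+x)^{b-1}\le x^2$ in absolute value. Therefore
$$\langle\lambda'\rangle\le\tfrac12+6x^2\le0.74 .$$
On the other hand, $\langle\lambda'\rangle=1-(v-\bar\zeta)/\delta\ge1-x\ge0.8$. This is again a contradiction. ∎

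**Proof of Theorem 2.1.** In case (i) we may take $\sigma=1$, by scale equivariance. Put $\Delta_i=\theta_i-\theta_{i+1}$. Here $\xi_i=(X_{i+1}-X_i)(X_{i+1}-X_{i+2})$, so the Cauchy–Schwarz inequality gives, with an absolute constant $C$,
$$\mathrm E(\xi_i-1)^2\le C\kappa(1+\Delta_i^2)(1+\Delta_{i+1}^2),\qquad \mathrm E(\zeta_i-1)^2\le C\kappa(1+\Delta_i^2)^2.\tag{A.1}$$
Multiply these bounds over the factors of a summand of $U_k(\alpha)$, or of $U_k'(\alpha)$ when $s$ is even. At most $2b+1$ of the terms $1+\Delta^2$, counted with multiplicity, differ from one. The second moment of the summand is thus at most
$$C_s\kappa^k\Big(1+\sum_{j=0}^{3s-2}|\Delta_{i+j}|^{4b+2}\Big).$$
The summands have mean zero, and they are independent when their indices $i$ are at distance at least $3s$. Hence each $U_k(\alpha)$ and $U_k'(\alpha)$ that enters $Q$ has second moment at most $C_s\kappa^k(1+w)/n$.

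Also $(\alpha-\bar\zeta)_+\le|\bar\zeta-\mathrm E\bar\zeta|$ and $\operatorname{Var}\bar\zeta\le C_s\kappa(1+w)/n$. By Jensen's inequality, $\mathrm EQ(\alpha)^2\le C_s\kappa(1+w)n^{-1/s}$. Proposition 2.2 now proves (i). In case (ii) all factors are bounded by an absolute constant, and the same argument applies. ∎

## Appendix B: Proof of Theorem 2.2

We first prove Proposition 2.3 and then construct the priors. A last lemma removes the unknown scale under Condition 2.

**Proof of Proposition 2.3.** Put $\eta_0=\eta$, $\eta_1=0$ and $\tilde\vartheta^j=\vartheta^j+\sqrt{\eta_j}Z$. Let $P_j$ be the law of $z\tilde\vartheta^j+Z'$, where $Z'$ is another independent standard Gaussian array. This is the law of the data when $\theta=z\vartheta^j$ and the noise is Gaussian with variance $1+\eta_jz^2$. For small $z$, both conditions are satisfied.

The laws $P_0$ and $P_1$ have equal moments below degree $2k$. A polynomial estimator of such degree therefore has bias at least $\eta z^2/2$ in absolute value under one of them. Taking $z$ small and fixed proves the second assertion.

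For the first assertion, take $z=(\gamma/n)^{1/(4k)}$ with a small constant $\gamma$. The density of $P_j$ relative to the standard Gaussian law is
$$f_j(x,z)=\mathrm E\exp\sum_u\Big(zx_u\tilde\vartheta_u^j-\tfrac12z^2(\tilde\vartheta^j_u)^2\Big)=\mathrm E\prod_u(1+V_u),\tag{B.1}$$
where
$$1+V_u=(1+\eta_jz^2)^{-1/2}\exp\frac{\eta_jz^2x_u^2+2zx_u\vartheta_u^j-z^2(\vartheta_u^j)^2}{2(1+\eta_jz^2)} .$$

*Step 1: the logarithm is analytic in $z$.* We use an induction familiar from the local lemma and lattice gases [17]. Join sites at distance at most $B$. Let $\bar S$ be the union of a set $S$ and its neighbors, and let $D$ be the size of $\overline{\{u\}}$. There is a $c_0>0$ such that $|V_u|\le(3\cdot2^DD^2)^{-1}$ whenever $\max_u|x_u|\le\log n$ and $z$ is complex with $|z|\le c_0/\log n$.

Put $g(A)=\mathrm E\prod_{u\in A}(1+V_u)$. We claim that $|g(A)/g(A\setminus\{u\})-1|\le1/2$ for all $u\in A$. Expand the product, and sort the subsets containing $u$ by their connected component $S$ at $u$. By $B$-dependence,
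$$g(A)-g(A\setminus\{u\})=\sum_{u\in S\subset A,\ S\text{ connected}}\mathrm E\Big[\prod_{v\in S}V_v\Big]\,g(A\setminus\bar S).$$
By induction on $|A|$, we have $|g(A\setminus\bar S)|\le2^{D|S|}|g(A\setminus\{u\})|$. At most $D^{2m}$ connected sets of size $m$ contain $u$. The ratio therefore differs from one by at most $\sum_{m\ge1}3^{-m}=1/2$, as claimed.

It follows that $\log f_j(x,\cdot)$ is analytic on the disc, with modulus at most $n$. By Cauchy's estimate, at our value of $z$ its Taylor polynomial of degree $4k$ has error at most
$$2n(z\log n/c_0)^{4k+1}=o(1).$$

*Step 2: the Taylor coefficients are local.* By (B.1), the coefficient of $z^m$ in $f_j$ involves only moments of $\tilde\vartheta^j$ of degree $m$. So the series of $\log f_0$ and $\log f_1$ agree below order $2k$.

The coefficient of $z^m$ in $\log f_j$ is a sum of joint cumulants of at most $m$ of the variables $\tilde\vartheta^j_u$ and $(\tilde\vartheta^j_u)^2$, each multiplied by a monomial in the corresponding $x_u$. Such a cumulant vanishes unless its sites are connected. Hence, on the event $\max_u|X_u|\le\log n$,
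$$\Lambda:=\log(f_1/f_0)=\Lambda^*+o(1),\qquad \Lambda^*=z^{2k}\sum_u\ell_u(X).$$
Each $\ell_u$ is a polynomial of bounded degree, with bounded coefficients, in the coordinates within a bounded distance of $u$. The event has probability tending to one under both laws.

*Step 3: the laws overlap.* Under both laws $X$ is $B$-dependent with bounded moments, so $\operatorname{Var}_j\Lambda^*\le Cnz^{4k}=C\gamma$. Moment matching gives $|\mathrm E_1\ell_u-\mathrm E_0\ell_u|\le Cz^{2k}$, so $|\mathrm E_1\Lambda^*-\mathrm E_0\Lambda^*|\le C\gamma$.

For small $\gamma$ and large $n$, the event $\mathcal A=\{|\Lambda-\mathrm E_0\Lambda^*|\le0.05\}$ thus has probability at least $0.95$ under both laws. From $0.95\le P_1(\mathcal A)\le\exp(\mathrm E_0\Lambda^*+0.05)$ we get $\Lambda\ge-0.16$ on $\mathcal A$. Hence $\int\min(dP_0,dP_1)\ge0.95e^{-0.16}>0.8$. Every estimator then satisfies
$$\mathrm E_0(\hat\sigma^2-1-\eta z^2)^2+\mathrm E_1(\hat\sigma^2-1)^2\ge0.4\,\eta^2z^4=c\,n^{-1/k}.\qquad∎$$

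We turn to the priors. Let $d=1$, $H=2L+1$ and $\Omega=\mathbb Z_n\times\{0,1\}$. The element $(i,a)\in\Omega$ is *located* at $i$. A *window* is a set of $H$ consecutive locations. A set $T\subset\Omega$ is *sparse* if at most $s$ of its elements are located in any window.

Two sets of locations are *separated* if their distance is at least $2H$. A set is *connected* if it cannot be split into two nonempty separated parts. We apply these two words to subsets of $\Omega$, monomials and multi-indices through their locations.

Select each element of $\Omega$ independently with probability $1/2$. Then discard every element located in a window that carries more than $s$ selected elements. The remaining set $\mathcal S$ is sparse. The probabilities $\pi(T)=\mathrm P(T\subset\mathcal S)$ satisfy
$$\begin{aligned}&\pi(T)=0\ \text{ if $T$ is not sparse},\qquad \pi(T)\ge2^{-4H|T|}\ \text{ if $T$ is sparse},\\ &\pi(T\cup T')=\pi(T)\pi(T')\ \text{ if $T$ and $T'$ are separated}.\end{aligned}\tag{B.2}$$
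For the lower bound, consider the event that the selected set agrees with $T$ at all locations within distance $H-1$ of $T$.

Introduce variables $x_\omega$, $\omega\in\Omega$, of weight one, and variables $y_i$, $i\in\mathbb Z_n$, of weight two. Each variable has degree one and is located at its index. The *load* of a monomial in a window is the total weight of its factors located there, counted with multiplicity. Its *maximal load* is the maximum over windows.

Write $F[M]$ for the coefficient of a monomial $M$ in a truncated power series $F$. Write $F|_A$ for the result of setting the variables located outside $A$ to zero. Put $Y_A=\sum_{i\in A}y_i$ and $Y=Y_{\mathbb Z_n}$.

Call $F$ *multiplicative* if $F[1]=1$ and $F|_{A\cup A'}=F|_A\,F|_{A'}$ for all separated $A,A'$. Equivalently, the coefficient of each monomial is the product of the coefficients of its connected components.

**Lemma B.1.** *Work modulo monomials of degree at least $s$. There is a multiplicative $F(x,y)$, with coefficients bounded by a constant depending only on $s$, such that*

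*(i) $F(x,0)=\sum_T\pi(T)\prod_{\omega\in T}x_\omega$;*

*(ii) every monomial in $F$ and in $Fe^Y$ has maximal load at most $s$.*

**Proof of Lemma B.1.** Let $\mathcal V_A$ be the linear space of series $G$, in the variables located in $A$, such that all monomials of $G$ and $Ge^{Y_A}$ have maximal load at most $s$. Restriction to $A$ maps $\mathcal V_{\mathbb Z_n}$ into $\mathcal V_A$. If $A$ and $A'$ are separated, no window meets both, so $\mathcal V_A\mathcal V_{A'}\subset\mathcal V_{A\cup A'}$.

For a monomial $M$ of degree $m<s$, put $r=\lfloor(s-m)/2\rfloor$. Call $M$ *light* if its maximal load is at most $s-2r$. Since $m\le s-2r$, every monomial in the $x_\omega$ alone is light.

*Step 1: a light monomial is the lowest term of an element of $\mathcal V_{\mathbb Z_n}$.* The diagonal Padé approximant of the exponential [2] is given by
$$p_r(t)=\sum_{l=0}^r\binom rl\frac{(2r-l)!}{(2r)!}t^l,\qquad p_r(-t)e^t=p_r(t)+O(t^{2r+1}).$$
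For light $M$, let $E_M=M\,p_r(-Y)$. Since $m+2r+1\ge s$, we have $E_Me^Y=M\,p_r(Y)$. All monomials of these two series have maximal load at most $s$. Thus $E_M\in\mathcal V_{\mathbb Z_n}$, and $E_M$ equals $M$ plus terms of higher degree.

*Step 2: if $G\in\mathcal V_A$ has no terms of degree below $m$, then its monomials of degree $m$ are light.* Suppose that such a monomial $M$ has load greater than $s-2r$ in a window $W$. Then $A\cap W$ is nonempty. Write $M=M'M''$, where $M''$ collects the factors $y_i$ with $i\in W$, and let $l$ be the degree of $M''$.

Let $f$ be the coefficient of $M'$ in $G$, regarded as a polynomial in $(y_i)_{i\in A\cap W}$. It is defined modulo degree $s-m+l$. Its lowest nonzero homogeneous part has degree $l$. It has no terms of degree $l+r$ or more, because they would give load greater than $s$ in $W$.

The monomials of $Ge^{Y_{A\cap W}}=(Ge^{Y_A})e^{-Y_{A\setminus W}}$ also have load at most $s$ in $W$. So $fe^{Y_{A\cap W}}$ has no terms of degree $l+r$ or more either.

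Substitute $y_i=a_it$, where $\sum a_i=1$ and the lowest part of $f$ does not vanish at $(a_i)$. This is possible because a nonzero homogeneous polynomial cannot vanish on the whole hyperplane $\sum a_i=1$. After division by $t^l$, we get polynomials $f_1\ne0$ and $f_2$, of degree below $r$, with
$$f_1(t)e^t-f_2(t)=O(t^{s-m})=O(t^{2r}).$$
For $r=0$ no such $f_1$ exists. For $r\ge1$, the left side solves a homogeneous linear differential equation of order $2r$ with constant coefficients and zero initial data. It therefore vanishes identically, which is impossible because $e^t$ is not rational.

*Step 3: induction on the degree.* Start from $F=E_1$, the series attached to the constant monomial. Suppose that $F\in\mathcal V_{\mathbb Z_n}$ is multiplicative and satisfies (i) in degrees below $m$, where $1\le m<s$. For each $M$ of degree $m$, define a target $\tau(M)$:

- if $M$ involves only the $x_\omega$, it is the coefficient required by (i);
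- if $M$ is disconnected, it is the product of the coefficients in $F$ of its components;
- otherwise it is $F[M]$.

By (B.2), the first two rules agree when both apply.

We claim that $\tau(M)\ne F[M]$ only if $M$ is light. This is clear in the first case. In the second, split the locations of $M$ into nonempty separated sets $A$ and $A'$. Then
$$G=F|_A\,F|_{A'}-F|_{A\cup A'}$$
belongs to $\mathcal V_{A\cup A'}$, has no terms of degree below $m$, and has $G[M]=\tau(M)-F[M]$. Step 2 proves the claim.

We may therefore add $\sum_M(\tau(M)-F[M])E_M$ to $F$. The result stays in $\mathcal V_{\mathbb Z_n}$ and has the required properties through degree $m$. A monomial has at most $2^s$ divisors, so each coefficient receives at most $2^s$ corrections. The coefficient bound follows by the same induction. ∎

**Lemma B.2.** *For all $s,L\ge1$, the class $\Theta_L^{(s)}$ has matched priors of order $s$.*

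**Proof of Lemma B.2.** *Step 1: formal moments.* Let $D=4sH$. Let $\psi$ be the moment generating function of a sum of $D$ independent uniform variables on $[-1,1]$. In $F$ and $Fe^Y$, substitute
$$x_\omega=\psi(t_\omega)-1,\qquad y_i=\tfrac\eta2\,(t_{(i,0)}+t_{(i,1)})^2 .$$
Both expressions vanish to second order. We thus obtain multiplicative series $\Phi_0(t)$ and $\Phi_1(t)$, defined modulo degree $2s$.

For a multi-index $\mathbf k$ on $\Omega$ with $|\mathbf k|<2s$, put $\mu_j(\mathbf k)=\mathbf k!\,\Phi_j[t^{\mathbf k}]$. By Lemma B.1(ii), $\mu_j(\mathbf k)=0$ unless the support of $\mathbf k$ is sparse. By Lemma B.1(i) and the coefficient bound,
$$\mu_j(\mathbf k)=\pi(\operatorname{supp}\mathbf k)\,\nu(\mathbf k)+O(\eta)$$
uniformly in $n$ and $\mathbf k$. Here $\nu$ denotes the joint moments of i.i.d. variables with moment generating function $\psi$.

For connected $\mathbf k$, define $\nu_j(\mathbf k)=\mu_j(\mathbf k)/\pi(\operatorname{supp}\mathbf k)$ if the support is sparse, and $\nu_j(\mathbf k)=\nu(\mathbf k)$ otherwise. Extend $\nu_j$ to other $\mathbf k$ by taking products over connected components. By (B.2),
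$$\mu_j(\mathbf k)=\pi(\operatorname{supp}\mathbf k)\,\nu_j(\mathbf k),\qquad \nu_j(\mathbf k)=\nu(\mathbf k)+O(\eta).\tag{B.3}$$

*Step 2: random variables with moments $\nu_j$.* The generating series of $\nu_j$ is multiplicative, so its formal cumulants vanish at disconnected $\mathbf k$. At connected $\mathbf k$, they differ from the cumulants of $\nu$ by $O(\eta)$. The locations of a connected $\mathbf k$ lie in some interval of $D$ consecutive locations. Assign $\mathbf k$ to one such interval.

For each of the $n$ intervals $I$, take an independent random vector $V^I\in[-1,1]^{2D}$, indexed by the elements of $\Omega$ located in $I$. Choose its cumulants below order $2s$ to be those of the uniform distribution on the cube, plus the cumulant differences assigned to $I$.

Such a vector exists when $\eta$ is a sufficiently small constant. Indeed, moments are continuous functions of cumulants. The Gram matrix of the monomials on the cube is invertible, so any small change in finitely many moments is produced by adding a small polynomial to the uniform density.

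Let $\beta^j_\omega=\sum_IV_\omega^I$. Each location lies in exactly $D$ intervals, and cumulants add. So $\beta^j$ has moments $\nu_j$ below degree $2s$. Take $\beta^j$ independent of $\mathcal S$. By (B.3), the variables $1\{\omega\in\mathcal S\}\beta^j_\omega$ have moments $\mu_j$.

*Step 3: the mean vectors.* Define
$$\phi_{(i,0)}=\mathbf 1_{[i,\,i+L]},\qquad \phi_{(i,1)}=-\mathbf 1_{[i+1,\,i+L]},\qquad \vartheta^j=\sum_{\omega\in\mathcal S}\beta_\omega^j\phi_\omega .$$
The indices $m,\dots,m+L-1$ contain at most one change point of each $\phi_\omega$. They contain none unless $\omega$ is located in the window $[m-L,m+L]$. Since $\mathcal S$ is sparse, $\vartheta^j\in\Theta_L^{(s)}$. Each entry of $\vartheta^j$ is a bounded function of independent variables located nearby, so $\vartheta^j$ is bounded and $B$-dependent for a constant $B$.

Modulo degree $2s$, the moment generating function of $\vartheta^j$ at $a\in\mathbb R^n$ is $\Phi_j(t)$ with $t_\omega=a^\top\phi_\omega$. Since $t_{(i,0)}+t_{(i,1)}=a_i$, we have $Y=\eta\|a\|^2/2$. Thus $\Phi_1=\Phi_0\,e^{\eta\|a\|^2/2}$ modulo degree $2s$, which is the required equality of moments. ∎

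**Lemma B.3.** *Assume Condition 2. Let $\Theta$ be closed under scalar multiplication. Suppose that, for each $\theta\in\Theta$, at least a fixed fraction $f>0$ of the neighboring pairs have equal means. Suppose also that for every $C_0>1$ some estimator has risk $O(n^{-1/k})$ uniformly over $\theta\in\Theta$ and $\sigma\in[1,C_0]$, where $k\geq 1$. Then $R_n(\Theta)=O(n^{-1/k})$.*

**Proof of Lemma B.3.** Let $\tilde\sigma$ be the $\lceil fdn/2\rceil$-th smallest value of $|X_u-X_v|$ over the $dn$ neighboring pairs. Each value is at most $f\sigma/4$ with probability less than $f/4$. By Chebyshev's inequality, $\tilde\sigma>f\sigma/4$ with probability $1-O(1/n)$.

Put $S=\sum_u\varepsilon_u^2/(n\sigma^2)$. At least $fdn/2$ pairs with equal means have $|\varepsilon_u-\varepsilon_v|\ge\tilde\sigma$, so $\tilde\sigma^2\le8S\sigma^2/f$.

Let $a$ be the largest integer power of two not exceeding $\sqrt f\tilde\sigma/4$. The event $\mathcal G=\{\tilde\sigma>f\sigma/4,\ S\le2\}$ has probability $1-O(1/n)$. On it, $1\le\sigma/a\le C_0:=32f^{-3/2}$. Apply the given estimator to $X/a$, truncate the result to $[1,C_0^2]$, and multiply by $a^2$.

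On $\mathcal G$, the scale $a$ takes at most $1+\log_2C_0$ values. Summing the risks over these fixed values gives $O(n^{-1/k})$. Off $\mathcal G$, the loss is at most $C(1+S^2)$, and
$$\mathrm E[(1+S^2)1_{\mathcal G^c}]\le5\mathrm P(\mathcal G^c)+4\operatorname{Var}S=O(1/n).\qquad∎$$

**Proof of Theorem 2.2.** The lower bound follows from Lemma B.2 and Proposition 2.3. Under Condition 1, the upper bound is Theorem 2.1(i).

Under Condition 2, take $h(x)=1-\cos x$, so that $\alpha=1-e^{-\sigma^2}$. For $\sigma\in[1,C_0]$, the variance is a Lipschitz function of $\alpha$. Truncating $\hat\alpha$ to the corresponding range and inverting gives risk $O(n^{-1/s})$, by Theorem 2.1(ii). Now apply Lemma B.3 with $f=1-s/L$. ∎

## Appendix C: Proof of Theorem 2.3

We need one lemma on estimation and one on geometry. The first follows an idea of Lindsay [11] for normal mixtures: remove Gaussian noise until the constraints of the model are met. Corrections of this kind for trigonometric functions are also standard in deconvolution [3].

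For a cosine polynomial $p(x)=\sum_ma_m\cos(m^\top x)$ in a fixed finite set of coordinates, and for real $\delta$, define
$$T_\delta p(x)=\sum_ma_me^{-\delta\|m\|^2/2}\cos(m^\top x).$$
For $\delta\ge0$, we have $T_\delta p(x)=\mathrm Ep(x+\sqrt\delta Z)$. A bar denotes the average over all translations of the argument. Given finitely many such polynomials $p_l$, put
$$\Psi_x(\delta)=\max\big\{0,\ \max_l\overline{T_\delta p_l}(x)\big\}.$$

**Lemma C.1.** *Assume Condition 2. Suppose that every $\theta\in\Theta$ satisfies $\Psi_\theta(0)=0$ and $\Psi_\theta(\delta)\ge(1-e^{-\delta/2})^k$ for all $\delta\ge0$. Then for each $C_0>1$, some estimator has risk $O(n^{-1/k})$ uniformly over $\theta\in\Theta$ and $\sigma\in[1,C_0]$.*

**Proof of Lemma C.1.** We have $\mathrm E\,T_{-v}p_l(X)=T_{\sigma^2-v}p_l(\theta)$. Therefore
$$\epsilon=\sup_{0\le v\le C_0^2}|\Psi_X(-v)-\Psi_\theta(\sigma^2-v)|$$
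is at most a constant times the largest deviation from its mean among finitely many averages of bounded local functions. Hence $\mathrm E\epsilon^2\le C/n$.

Choose $A$ with $A(1-e^{-\delta/2})\ge2\delta$ on $[0,C_0^2]$. Let $\hat v$ minimize $v+A\Psi_X(-v)^{1/k}$ on this interval. Comparison with $v=\sigma^2$ gives
$$\hat v+A\Psi_X(-\hat v)^{1/k}\le\sigma^2+A\epsilon^{1/k}.$$
So $\hat v-\sigma^2\le A\epsilon^{1/k}$. If $\delta=\sigma^2-\hat v>0$, then
$$2\delta\le A\Psi_\theta(\delta)^{1/k}\le A\Psi_X(-\hat v)^{1/k}+A\epsilon^{1/k}\le\delta+2A\epsilon^{1/k}.$$
Thus $|\hat v-\sigma^2|\le2A\epsilon^{1/k}$, and Jensen's inequality completes the proof. ∎

Let $m=\lceil2\sqrt d\rceil$ and $K=2m+4md$. For an even function $g\ge0$ with $g(0)=0$, let $\Gamma_k$ be the average of $g(\theta_u-\theta_{u+ke_j})$ over $u$ and $j$.

**Lemma C.2.** *There is an $L_0(d)$ such that the following hold for $L\ge L_0(d)$, large $N$ and $\theta\in\mathcal B_L^d$.*

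*(i) $\theta$ takes at most two values on any set of diameter at most $K+1$.*

*(ii) $\Gamma_K\ge2\Gamma_1$ and $\Gamma_{K+1}\ge2\Gamma_1$.*

*(iii) If $d=2$ and $u'=u+2e_2$, then $\theta_u$ equals one of $\theta_{u\pm e_1}$, or $\theta_{u'}$ equals one of $\theta_{u'\pm e_2}$.*

**Proof of Lemma C.2.** Let $c(u)$ be the center of a ball for $u$, as in the definition of $\mathcal B_L^d$. If $\theta_u\ne\theta_v$, the two balls share no lattice point. Every closed ball of radius $\sqrt d/2$ contains one, so $\|c(u)-c(v)\|>2L-\sqrt d$. If $u$ and $v$ are also within distance $K+1$ of the origin, both centers have norm at most $L+K+1$. The triangle inequality and the parallelogram law then give
$$\|c(u)\|=L+O(1),\qquad c(u)+c(v)=O(\sqrt L),\tag{C.1}$$
with constants depending only on $d$. In each part below we put the origin at $u$.

(i) If $u,v,v'$ carried three distinct values, (C.1) applied to the three pairs would give $c(u)=O(\sqrt L)$. For large $L$, this contradicts $\|c(u)\|=L+O(1)$.

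(ii) Let $(u,v)$ be a neighboring pair with $\theta_u\ne\theta_v$, and put $\nu=c(v)/\|c(v)\|$. By (C.1), for $\|x\|\le K+1$,
$$\|x-c(v)\|\le L+1-\nu^\top x+O(L^{-1/2}),\qquad \|x-c(u)\|\le L+\nu^\top x+O(L^{-1/2}).$$
For such lattice points, $\theta_x=\theta_v$ if $\nu^\top x\ge2$, and $\theta_x=\theta_u$ if $\nu^\top x\le-2$.

Choose $j$ with $|\nu_j|\ge d^{-1/2}$. Then $\theta_{te_j}$ takes one of these two values for $m\le t\le K+1$, and the other for $-K-1\le t\le-m$. For $k\in\{K,K+1\}$, associate with $(u,v)$ the $k-2m+1$ pairs $(te_j,(t+k)e_j)$ with $m-k\le t\le-m$. Each of them contributes $g(\theta_u-\theta_v)$ to the sum defining $\Gamma_k$.

Conversely, take a pair at lag $k$ that is associated with some $(u,v)$, and fix a change on the segment joining it. This change must lie between $u-me_j$ and $u+me_j$. That leaves at most $2m$ choices of $u$, and $d$ choices of $v$ for each. Hence $(k-2m+1)\Gamma_1\le2md\,\Gamma_k$, which proves (ii).

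(iii) Suppose that neither alternative holds. The ball for $u$ contains $u$ but not $u\pm e_1$, so the first coordinate of $c(u)$ is $O(1)$. Likewise, the second coordinate of $c(u')$ is $O(1)$. By (C.1), $c(u')=\pm c(u)+O(\sqrt L)$; when $\theta_u=\theta_{u'}$, compare both centers with $c(u+e_1)$. So $c(u)=O(\sqrt L)$, which contradicts (C.1). ∎

**Proof of Theorem 2.3.** *Upper bound under Condition 2.* Take $g(t)=1-\cos t$, and define
$$\begin{aligned}p_1&=1-\cos(x_0-x_1)-\cos(x_0-x_2)+\cos(2x_1-x_0-x_2)+\cos(2x_2-x_0-x_1)-\cos(2x_1-2x_2),\\ p_2&=4g(x_1-x_2)-g(x_0-x_1)-g(x_0-x_2).\end{aligned}$$
Evaluate these at the sites $(u-Ke_j,\,u,\,u+e_j)$, and average over $j$ as well as $u$. By Lemma C.2(i), two of the three means coincide.

Let $\delta\geq0$, $\rho=e^{-\delta}$ and $a=(1-\rho^2)(1-\rho)^2$. Let $t$ be the difference between the two values in the triple, with $t=0$ for a constant triple. Direct substitution gives
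$$T_\delta p_1=\begin{cases}a+2\rho(1-\rho^2)g(t),&x_1=x_2,\\ a+\rho(1-\rho^2)g(t)-\rho^3(1-\rho)g(2t),&x_0\in\{x_1,x_2\}.\end{cases}$$
At $\delta=0$ this vanishes. Also $\bar p_2(\theta)=4\Gamma_1-\Gamma_K-\Gamma_{K+1}\le0$, by Lemma C.2(ii). So $\Psi_\theta(0)=0$.

In the two cases above, $p_2$ equals $-2g(t)$ and $3g(t)$, respectively. Since $g(2t)\le4g(t)$, both cases give $T_\delta p_1\ge-\rho(1-\rho^2)p_2$. Moreover $T_\delta p_2=2(1-\rho)+\rho p_2$. Therefore
$$T_\delta p_1+(1-\rho^2)T_\delta p_2\ge2(1-\rho)(1-\rho^2),$$
and so $\Psi_\theta(\delta)\ge(1-\rho)^2$. Lemma C.1 applies with $k=2$.

Lemma C.2(ii) with $g(t)=1\{t\ne0\}$ shows that at least half of the neighboring pairs have equal means. Lemma B.3 now gives the upper bound.

*Upper bound under Condition 1, for $d=2$.* Take $\sigma=1$. We have
$$\mathrm E\xi_u^{(j)}=1+(\theta_u-\theta_{u-e_j})(\theta_u-\theta_{u+e_j}).$$
This is at least one by Lemma C.2(i), so $\mathrm Ea_1\ge1$. By Lemma C.2(iii) and independence, every summand of
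$$U=n^{-1}\sum_u(\xi_u^{(1)}-1)(\xi^{(2)}_{u+2e_2}-1)$$
has mean zero, and at most three of the four differences in it span a jump. As in (A.1), it follows that $\mathrm EU^2+\operatorname{Var}a_1\le C/n$.

Since $a_1^2-a_2=(a_1-1)^2-U$, the estimator (2.1) satisfies
$$|\hat\sigma^2-1|\le2(1-a_1)_++|U|^{1/2}\le2|a_1-\mathrm Ea_1|+|U|^{1/2}.$$
Its risk is therefore $O(n^{-1/2})$.

*Lower bound.* We construct matched priors of order two. A *digital ball* is the set of lattice points in a closed ball of radius at least $L$. For a finite set $A\subset\mathbb Z^d$, put $\gamma_A(v)=|A\cap(A+v)|$.

Fix a lattice vector $v\ne0$. Since $d\ge2$, the hyperplane bisecting $0$ and $v$ contains a point of norm greater than $L+1$ that is not on the bisector of $0$ and any other lattice point. The sphere through $0$ centered at this point contains exactly two lattice points, $0$ and $v$. Let $A$ be the set of lattice points strictly inside it. Small changes of the center and radius show that $A$, $A\cup\{0\}$, $A\cup\{v\}$ and $A\cup\{0,v\}$ are all digital balls. They satisfy
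$$\gamma_{A\cup\{0,v\}}-\gamma_{A\cup\{0\}}-\gamma_{A\cup\{v\}}+\gamma_A=\mathbf 1_{\{v,-v\}}.$$

Start from $\gamma_{A_0}$ for any nonempty digital ball $A_0$. Use these identities to cancel its finitely many nonzero values away from the origin, and divide by $|A_0|$. This gives digital balls $A_1,\dots,A_M$ and real numbers $c_l$ with
$$\sum_{l=1}^Mc_l\gamma_{A_l}=\mathbf 1_{\{0\}}.\tag{C.2}$$

Let all the corresponding Euclidean balls lie within distance $r$ of the origin. Select sites of $\mathbb Z_N^d$ independently with probability $1/2$. Keep those with no other selected site within distance $2r+3L$. For large $N$, each site is kept with a probability $\pi_0>0$ that does not depend on $N$.

At each kept site $u$, independently choose $l$ uniformly from $\{1,\dots,M\}$, together with a random sign. On $u+A_l$, let $\vartheta^1$ equal this sign times $\sqrt{(c_l)_+}$, and let $\vartheta^0$ equal this sign times $\sqrt{(-c_l)_+}$. Set both arrays to zero elsewhere.

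Both arrays belong to $\mathcal B_L^d$. Indeed, a point in one of the placed balls lies in an inscribed ball of radius $L$. The placed balls are more than $3L$ apart, so any other point lies in a ball of radius $L$ that avoids them all.

Both arrays are bounded and finitely dependent, and their odd moments vanish. By (C.2),
$$\operatorname{Cov}\vartheta^1-\operatorname{Cov}\vartheta^0=(\pi_0/M)\,I .$$
So they are matched priors of order two with $\eta=\pi_0/M$. Proposition 2.3 completes the proof. ∎

## Appendix D: Additional proofs

**Proof of Proposition 2.4.** If $L\le s$, the class is $\mathbb R^n$. A standard Gaussian prior with $\sigma^2=1$ then gives the same data distribution as $\theta=0$ with $\sigma^2=2$.

If $L>s$, the cosine polynomial
$$p(x)=\prod_{i=1}^{s+1}\{1-\cos(x_{i+1}-x_i)\}$$
vanishes at every shift of every $\theta\in\Theta_L^{(s)}$. In $\mathrm Ep(\theta+\sqrt\delta Z)$, integrate out $Z_{s+2},Z_{s+1},\dots,Z_2$ in that order. Each step bounds one factor from below by $1-e^{-\delta/2}$. Hence $T_\delta p\ge(1-e^{-\delta/2})^{s+1}$. Apply Lemma C.1 with $k=s+1$, and then Lemma B.3 with $f=1-s/L$. ∎
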